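# Exponential sample complexity of piecewise constant birth–death models at a fixed mutation rate

Claude

*Autonomous unpublished manuscript*

Legried and Terhorst [*Proc. Natl. Acad. Sci. U.S.A.* 119, e2119513119 (2022)] showed that a phylogenetic birth–death model with $K$-piece rates and known sampling fraction is determined by a vector of $8K+1$ moments. They asked whether their bound is sharp and how accurately such models can be estimated. We study both questions, allowing for the fact that branching times are seen only through mutations. Suppose that the rates lie in a fixed positive range and that the mutation rate is fixed and known. For $K\ge3$ and small $\epsilon$, we prove that the worst-case number of independent trees needed to reach $L^1$ error $\epsilon$ lies between $(c/\epsilon)^{2K-2}$ and $(C/\epsilon)^{12K-10}$, where $c$ and $C$ do not depend on $K$. The lower bound covers every estimator based on the sequences and the true topology, and it also holds for the number of tips in a single tree. For estimators based on the site frequency spectrum, the exponent $12K-10$ is exact for each fixed $K\ge2$. Finally, for $K\ge2$, exactly $6K-4$ moments are needed to identify the $4K-2$ parameters, and no summary satisfying an explicit regularity condition can be shorter.

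identifiability | birth–death models | sample complexity | site frequency spectrum

> **Significance.** Piecewise constant rates make speciation and extinction histories identifiable. We show that this guarantee can be very expensive to use. When mutations accumulate at a fixed rate, there are substantially different histories that sequence data cannot separate until the number of tips is exponential in the number of pieces.

Birth–death (BD) models are the standard tool for inferring speciation and extinction rates from living taxa. Louca and Pennell (1) showed that smooth rates cannot be recovered from an extant timetree. Legried and Terhorst (2) (hereafter LT) responded by proving that rates with $K$ constant pieces are identifiable, under a sample size condition that is linear in $K$. They left open whether that condition is sharp and what accuracy a finite sample can achieve. Their later paper (3) extends identifiability to piecewise polynomials and gives lower bounds for certain hypothesis tests.

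Those results treat the timetree as observed. In practice its dates are inferred from mutations, and collecting more tips does not put more mutations on a branch of given length. Our main result is that, at a fixed mutation rate, the logarithm of the sample size needed for accuracy $\epsilon$ has order $K\log(1/\epsilon)$. We also determine exactly how far LT's moment method can be taken, both for identification and for estimation.

The closest earlier work concerns the coalescent. LT's rule-of-signs method comes from Bhaskar and Song (4). Terhorst and Song (5) proved a logarithmic lower bound on the error of demographic inference from the frequency spectrum, and Kim et al. (6) proved lower bounds that are exponential in the number of subpopulations. Exponents proportional to the number of components are also familiar from finite mixtures (7, 8). Matching ordinary moments, as one does for mixtures, is not enough for our main result, because a tree with mutations depends nonlinearly on the law of its node ages. We use instead a switching sequence from quantum control, due to Uhrig (9), whose cancellation property was proved by Yang and Liu (10).

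## 1. Preliminaries

Time runs backward from the present, $t=0$, to the origin, $t=T$. Both $T$ and the sampling fraction $\rho\in(0,1]$ are known. For a model $\theta=(\lambda,\mu)$ with positive birth and death rates, put

$$R(t)=\int_0^t(\lambda-\mu),\qquad F(t)=1+\rho\int_0^t\lambda e^{R},\qquad u=1/F. \tag{1}$$

We use two standard descriptions of the extant timetree, conditioned on having at least one tip (1, 11).

- It is a pure-birth tree that starts from one lineage at age $T$ and branches at the pulled rate $\lambda_p=F'/F$.
- When it is drawn in the plane with a random orientation, its successive node ages are independent variables with survival function $u$, stopped just before the first one that exceeds $T$.

In particular, the expected number of lineages at age $t$ is $F(T)u(t)$, and each has $k$ descendant tips with probability $u(t)(1-u(t))^{k-1}$.

***Definition 1:*** Let $\mathcal I_K$ be the set of models in which $\lambda$ and $\mu$ are positive step functions with at most $K$ pieces each. Let $\mathcal J_K\subset\mathcal I_K$ consist of those in which both are constant on the same $K$ intervals. Breakpoints may vary between models. We write $\Theta$ for either class and set

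$$s=6K-5\ \text{ if }\Theta=\mathcal I_K,\qquad s=4K-3\ \text{ if }\Theta=\mathcal J_K.$$

Mutations fall on the tree, including its stem, as a Poisson process of known rate $\nu>0$.

***Definition 2:*** The *mutation tree* is the undated, unranked topology together with the number of mutations on each edge. The *spectrum* of a collection of trees consists of their total number of tips and the counts $\xi_1,\xi_2,\dots$, where $\xi_k$ is the total number of mutations with exactly $k$ descendant tips.

The spectrum is a function of the mutation trees. An alignment from any time-homogeneous Markov substitution model with total rate at most $\nu$ can be simulated from the mutation tree by uniformization. Lower bounds for mutation trees therefore apply to such alignments, even when the topology is known.

Fix $0<\alpha<\beta$, and let $\|\theta_1-\theta_2\|=\int_0^T(|\lambda_1-\lambda_2|+|\mu_1-\mu_2|)$.

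***Definition 3:*** An estimator $\hat\theta$ is *$\epsilon$-accurate* if $\mathbb P_\theta(\|\hat\theta-\theta\|\le\epsilon)\ge2/3$ for every $\theta\in\Theta$ with rates in $[\alpha,\beta]$. Let $N_{\rm seq}(\epsilon)$ be the least number of independent mutation trees for which such an estimator exists. Define $N_{\rm sfs}(\epsilon)$ in the same way for estimators that see only the spectrum.

Each tree has a bounded expected number of tips, so counting trees or expected tips changes these quantities only by a constant factor. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $T,\rho,\nu,\alpha,\beta$.

## 2. Results

**A. The Result of Legried and Terhorst.** LT attach to each model a signature with entries

$$c_j=\int_0^T u(t)^j\,\mathrm dt .$$

Their argument rests on the following statement.

**Theorem (LT).** *The map $\theta\mapsto(c_1,\dots,c_n)$ is injective on $\mathcal I_K$ if $n>8K$, and on $\mathcal J_K$ if $n>4K$.*

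LT equate $n$ with the number of branching events. With exact dates and our conditioning, however, trees with at most two tips already determine $F$: one tip has probability $u(T)$, and two tips have density $-u(T)u'(t)$. The substantive question about $8K$ is therefore how long the signature must be.

The signature can be observed without dates. For one tree,

$$\mathbb E\xi_k=\nu F(T)\int_0^Tu^2(1-u)^{k-1}\,\mathrm dt,\qquad \mathbb E\sum_k\xi_k=\nu F(T)c_1 . \tag{2}$$

This follows from the lineage counts above and is a form of a result of Lambert (12). Thus $(c_1,\dots,c_n)$ is equivalent to the total mutation count and the $n-1$ rarest frequency classes, each taken in expectation and divided by the expected number of tips.

**B. Estimation From Sequences Needs Exponentially Many Tips.** Our main result is uniform in the number of pieces.

**Theorem 4.** *There are constants $c,C$, independent of $K$, such that for both classes, all $K\ge3$, and all $0<\epsilon\le c$,*

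$$(c/\epsilon)^{2K-2}\le N_{\rm seq}(\epsilon)\le N_{\rm sfs}(\epsilon)\le(C/\epsilon)^{2s}.$$

*Moreover, if an $\epsilon$-accurate estimator exists for a single mutation tree conditioned to have $N$ tips, then $N\ge(c/\epsilon)^{2K-2}$.*

The proof is in *Appendices A* and *B*.

***Sketch of proof.*** We build two models that alternate between rates $\alpha$ and $\beta$, in opposite phase, on a window of length $h\asymp\epsilon$. The probability of any ordered list of births and mutations is an iterated integral. Uhrig's switching times make the window's contributions agree through order $h^{K-2}$, for all lists at once. For the upper bound, we turn the rule of signs into a quantitative inequality and fit the signature. ■

For the spectrum, the upper exponent cannot be lowered.

**Theorem 5.** *For both classes and each fixed $K\ge2$, there is $c_K>0$ such that, for all sufficiently small $\epsilon$,*

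$$c_K\,\epsilon^{-2s}\le N_{\rm sfs}(\epsilon)\le(C/\epsilon)^{2s}.$$

The optimal error from the spectrum of $N$ trees is therefore of order $N^{-1/(12K-10)}$ on $\mathcal I_K$ and $N^{-1/(8K-6)}$ on $\mathcal J_K$. With just one shift in each rate, it is $N^{-1/14}$. The lower bound is proved in *Appendix C*.

**C. The Shortest Identifying Signature.** Our last result compares LT's moments with other summaries.

***Definition 6:*** A map $\Psi:\Theta\to\mathbb R^n$ is a *regular summary* if it is continuous in the levels and breakpoints and, at some constant-rate model $\theta_0$,

$$\Psi(\theta)=\Psi(\theta_0)+\int_0^T\varphi(t)\log\frac{F_\theta'(t)}{F_{\theta_0}'(t)}\,\mathrm dt+o(\|\theta-\theta_0\|_\infty). \tag{3}$$

We require that $\varphi:[0,T]\to\mathbb R^n$ is continuous, that its components are analytic and linearly independent on $(0,T)$, and that the vectors $\int\varphi$ and $\int t\varphi$ are linearly independent.

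The last condition says that $\Psi$ separates constant rates to first order at $\theta_0$.

**Theorem 7.** *Let $K\ge2$.*

1) *The signature $(c_1,\dots,c_n)$ is injective on $\mathcal I_K$ if and only if $n\ge6K-4$. It is injective on $\mathcal J_K$ if and only if $n\ge4K-2$.*
2) *No regular summary of smaller dimension is injective on the respective class.*

LT's bound is thus within three of optimal for shared breakpoints. For separate breakpoints the right slope is 6, strictly between their 8 and the 4 given by counting parameters. The counterexample, in *Appendix D*, is a finite version of Louca and Pennell's congruence. A short change in $\mu$ can be offset by a smooth change in $\lambda$, and Gaussian quadrature replaces that smooth change by steps, each of which cancels two moments.

Some regularity is needed in part 2. The first $2K-1$ power moments of $\lambda$ and of $\mu$ form an injective continuous summary of dimension $4K-2$, because a difference of two $K$-piece functions changes sign at most $2K-2$ times.

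## 3. Discussion

A linear number of moments identifies a piecewise constant history, but estimating it from sequences can take an exponential number of tips. In the example behind *Theorem 4*, the loss comes from dating. The two node-age densities differ by a constant factor throughout the window, so $O(1/\epsilon)$ exactly dated nodes would separate them.

These are worst-case results, and the hard models place their shifts close together. The constants also depend on $\nu$, so our bounds do not cover sequences whose length grows with the sample. Longer sequences or a minimum epoch length may help where additional tips do not.

Our upper bound uses independent trees whose sizes are part of the data. It cannot hold in general after conditioning on size, since for $\rho=1$ swapping constant birth and death rates then leaves the law unchanged (13). Finally, we have not found the exact exponent for complete mutation trees. *Theorem 4* places it between $2K-2$ and $2s$, so using the whole alignment improves the spectrum's exponent by at most a constant factor.

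## Appendix A. Proof of the Lower Bound in Theorem 4

Put $m=K-1\ge2$. For $0\le j<m$, let

$$\sigma(x)=(-1)^j\quad\text{when}\quad\sin^2\frac{j\pi}{2m}\le x<\sin^2\frac{(j+1)\pi}{2m}.$$

The next lemma and its proof are due to Yang and Liu (10).

**Lemma 8.** *If $l<m$ and $e_1,\dots,e_l\in\{0,1\}$ have odd sum, then*

$$\int_{0<x_1<\dots<x_l<1}\prod_i\sigma(x_i)^{e_i}\,\mathrm dx=0.$$

***Proof:*** Integrating out the variables with $e_i=0$ leaves a combination of ordered integrals of $\prod_{i\le k}\sigma(x_i)x_i^{p_i}$, with $k$ odd and $k+\sum p_i<m$. Substitute $x=(1-\cos\phi)/2$. Then $\sigma=\operatorname{sgn}\sin m\phi$ has an $L^2$ expansion in $\sin rm\phi$ with $r$ odd, and $x^p\,\mathrm dx$ is a combination of $\sin(q\phi)\,\mathrm d\phi$ with $1\le q\le p+1$. It suffices to show that

$$\int_{0<\phi_1<\dots<\phi_k<\pi}\prod_i\cos(n_i\phi_i)\,\mathrm d\phi=0$$

whenever $n_i=r_im+q_i$ are integers with $r_i$ odd and $\sum|q_i|<m$.

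Each $n_i$ is nonzero, which settles $k=1$. For $k\ge3$, the two innermost integrations give a combination of $1$ and $\cos((n_1\pm n_2)\phi_3)$. Multiplying by $\cos(n_3\phi_3)$ produces the frequencies $n_3$ and $n_3\pm n_1\pm n_2$. The resulting integrals have the same form with $k-2$ variables, and induction applies. ■

Let $\tau=T/2$ and $0<h\le\tau/2$. Define models $\theta_\pm$ with $\mu_\pm=\lambda_\pm$ as follows. On the window $[\tau-h,\tau)$, put

$$\lambda_\pm(\tau-h+hx)=b_\pm(x):=\frac{\alpha+\beta}2\pm\frac{\beta-\alpha}2\sigma(x).$$

On $[0,\tau-h)$ both models have rate $\beta$, the first value of $b_+$. On $[\tau,T)$ both have the last value of $b_-$. Each model has $m$ breakpoints and so belongs to $\mathcal J_K$. Their distance is $2(\beta-\alpha)h$. Since $F_\pm=1+\rho\int\lambda_\pm$ and $\int\sigma=0$, we have $F_+=F_-$ outside the window.

A *subclade* is the subtree descending from one lineage at age $\tau$. Label its lineages in order of birth. Its *history* is the ordered list of its births and mutations, recording the lineage involved in each event but not the time. Let $p_\pm$ be the probability of a given history.

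**Lemma 9.** *There are constants $h_*,C$, independent of $K$, such that for $0<h\le h_0\le h_*$ and every history with $k$ events,*

$$|p_+/p_--1|\le2(h/h_0)^me^{Ch_0k}.$$

***Proof:*** Let $w=w_1\cdots w_k$ list the event types, oldest first. Give a mutation at age $t$ the weight $a_{\rm mut}(t)=\nu$, and a birth the weight

$$a_{\rm birth}(t)=\lambda_p(t)u(t)e^{-\nu t}=\rho\lambda(t)e^{-\nu t}/F(t)^2 .$$

Here $u(t)e^{-\nu t}$ is the exponential holding factor of the new lineage. Then $p=u(\tau)e^{-\nu\tau}I_w(\tau)$, where

$$I_w(t)=\int_{t>t_1>\dots>t_k>0}\prod_ia_{w_i}(t_i)\,\mathrm dt_1\cdots\mathrm dt_k .$$

Splitting according to the number of events in the window gives

$$I^\pm_w(\tau)=\sum_{j=0}^kJ_j^\pm(h)\,I_{w_{j+1}\cdots w_k}(\tau-h), \tag{4}$$

where $J^\pm_j(h)$ is the ordered integral of the first $j$ weights over the window. Empty integrals equal 1. The factors $I(\tau-h)$ and $u(\tau)$ are the same in both models.

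We first compare $J_j^+$ and $J_j^-$. Substitute $t=\tau-h+hx$ and put $X_\pm(x)=\int_0^xb_\pm$. On the window,

$$F_\pm=1+\rho\beta(\tau-h)+\rho hX_\pm(x).$$

For complex $|h|\le h_*:=\min\{\tau/2,1/(4\beta)\}$, this has modulus at least $1/2$. Hence $J_j^\pm$ is analytic on that disc, with $|J_j^\pm(h)|\le(C|h|)^j/j!$.

The coefficient of $h^l$ in $J_j^\pm$ is a combination of ordered integrals of $\prod_{i\le j}x_i^{p_i}X_\pm(x_i)^{q_i}$, each variable being integrated against $\mathrm dx$ or $\mathrm dX_\pm$, with $j+\sum(p_i+q_i)\le l$. Write each factor $x_i$ or $X_\pm(x_i)$ as an integral and split the domain into simplices. This expresses the coefficient through ordered integrals of at most $l$ factors, each equal to $1$ or $\pm\sigma$, with multipliers that do not depend on the sign. Terms with an even number of $\sigma$'s agree in the two models. For $l<m$, the others vanish by *Lemma 8*. So $J_j^+-J_j^-$ has a zero of order at least $m$ at $0$, and the Schwarz lemma gives

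$$|J_j^+(h)-J_j^-(h)|\le2(h/h_0)^m(Ch_0)^j/j!. \tag{5}$$

Next put $t=\tau-h$. On $[0,t]$ both weights are bounded below and have Lipschitz logarithms. For a word $v$ of length less than $k$ and $1-1/(2k)\le\zeta\le1$, rescaling the variables gives

$$I_v(\zeta t)\ge\zeta^ke^{-Ck(1-\zeta)}I_v(t)\ge cI_v(t).$$

Integrating over this range shows that adding one letter to the front of $v$ multiplies $I_v(t)$ by at least $c/k$. Therefore $I_{w_{j+1}\cdots w_k}(t)\le(Ck)^jI_w(t)$. Also $I_w^-(\tau)\ge I_w(t)$. Inserting these bounds and Eq. **5** into Eq. **4**, and summing over $j$, proves the lemma. ■

We now give the estimator extra information: the dated tree older than $\tau$ with its mutations, the number of tips in each subclade, and the separate history of each subclade. Together these determine the mutation trees. The first two items have the same joint law under $\theta_+$ and $\theta_-$, because $u_+=u_-$ on $[\tau,T]$. Given them, the histories are independent. Both statements hold for $N$ independent trees and for one tree conditioned on $N$ tips.

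In a subclade with $z$ tips, the number of events is stochastically at most $z+\mathrm{Poisson}(\nu Tz)$. Conditioning on $z$ does not change $p_+/p_-$. By *Lemma 9*, the chi-squared divergence between the conditional laws, and hence their Kullback–Leibler divergence, is at most $4(h/h_0)^{2m}e^{Ch_0z}$.

Choose $\gamma<1$, independent of $K$ and $h$, with $(1-u(\tau))/(1-u(T))\le\gamma$. The expected number of subclades with $z$ tips is at most $CN\gamma^{z-1}$ in either design. For independent trees it equals $NF(T)u(\tau)^2(1-u(\tau))^{z-1}$. For the conditioned tree, such a subclade requires $z-1$ consecutive node ages below $\tau$, and each is below $\tau$ independently with probability at most $\gamma$.

Fix $h_0$ so small that $\gamma e^{Ch_0}<1$. The total Kullback–Leibler divergence is then at most $CN(h/h_0)^{2m}$. Take $h=2\epsilon/(\beta-\alpha)$, so that the models are $4\epsilon$ apart. An $\epsilon$-accurate estimator forces total variation distance at least $1/3$. Pinsker's inequality now gives $N\ge c(h_0/h)^{2m}\ge(c'/\epsilon)^{2K-2}$. ■

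## Appendix B. Proof of the Upper Bounds

Let $K\ge2$. For $\theta_1,\theta_2\in\Theta$, define

$$H=F_1-F_2,\qquad D=\log(F_1'/F_2')=\log(\lambda_1/\lambda_2)+R_1-R_2 .$$

The breakpoints of the four rates divide $[0,T]$ into *cells*. On each cell $D$ is affine, with slope $D'=(\lambda_1-\mu_1)-(\lambda_2-\mu_2)$. It can jump only at a breakpoint of a birth rate, and it has the same sign as $H'$.

List the limits of $D$ at the ends of the cells, using two entries at each birth-rate breakpoint and one at every other endpoint. Call these the *vertex values*. There are at most $2+2(2K-2)+(2K-2)$ of them for $\mathcal I_K$, and at most $2+2(2K-2)$ for $\mathcal J_K$. In both cases the bound is $s+1$.

**Lemma 10.** *Let $\kappa\ge0$. If $D$ is alternately above $\kappa$ and below $-\kappa$ at $p$ ordered points, then at least $p$ vertex values exceed $\kappa$ in modulus. In particular, $H$ changes sign at most $s$ times.*

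***Proof:*** Fill in the jumps of $D$ to obtain a polygonal path. The $p$ points lie in distinct components of the part of this path whose height exceeds $\kappa$ in modulus, and each component contains a vertex. If $H$ alternates in sign at $p$ points, then so does $H'$, because $H(0)=0$. Hence $p\le s+1$. ■

**Proposition 11.** *The map $\theta\mapsto(c_1,\dots,c_{s+1})$ is injective on $\Theta$. If both models have rates in $[\alpha,\beta]$, and $F(T),c_1,\dots,c_{s+1}$ each differ by at most $\delta$ between them, then*

$$\|\theta_1-\theta_2\|\le C\delta^{1/s}.$$

***Proof:*** Given zeros $t_1,\dots,t_p$ of $H$ with $p\le s$, put $v_i=u_1(t_i)=u_2(t_i)$ and

$$\Pi(t)=\prod_i(t_i-t),\qquad Q(t)=\int_{u_1(t)}^{u_2(t)}\prod_i(v-v_i)\,\mathrm dv .$$

Both $u_1$ and $u_2$ decrease at a rate bounded away from zero, and $u_2-u_1=u_1u_2H$. So $Q$ has the sign of $H\Pi$, and

$$c^s|H\Pi|\le|Q|\le|H|,\qquad\Big|\int_0^TQ\Big|\le2^s\max_{j\le s+1}|c_j(\theta_1)-c_j(\theta_2)|. \tag{6}$$

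The last bound follows by expanding the polynomial.

By *Lemma 10*, we can choose the $t_i$ so that $Q$ has one sign. If the signatures agree, then $Q=0$, so $H=0$ and $D=0$. Vanishing slopes give $R_1=R_2$, and then $\theta_1=\theta_2$. Any two models lie in some common range $[\alpha,\beta]$, so this proves injectivity.

For the quantitative claim, assume $\delta>0$. The same choice of zeros gives

$$\int_0^T|H\Pi|\le C^s\delta. \tag{7}$$

We use two further facts. First, by Pólya's theorem (14), the set where $|\Pi|<(\ell/4)^p$ has length at most $\ell$. Its complement in $[0,T]$ splits into at most $2s$ intervals, each inside a cell. Second, for any interval $J$ inside a cell,

$$\int_J|H|\ge c|J|^2\sup_J|D|. \tag{8}$$

Indeed, on one end quarter of $J$ the affine function $D$ keeps its sign and has modulus at least $\frac12\sup_J|D|$, while $|H'|\ge c|D|$.

*Step 1: Two vertex values are small.* Pólya's theorem with $\ell=T/2$ gives an interval of length at least $T/(4s)$, inside a cell, on which $|\Pi|\ge c^s$. By Eqs. **7** and **8**, $|D|\le C^s\delta$ there. Extending $D$ to the whole cell costs a factor $O(s)$. So two vertex values have modulus at most $\kappa:=C_1^s\delta$, for a suitable constant $C_1$.

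*Step 2: Only $s-3$ zeros are needed.* Choose $C_2$ with $|H'|\le C_2|D|$. Put $\eta=\delta+C_2T\kappa$ and $A=\{|H|>\eta\}$. Suppose $H$ alternates in sign at $r\ge1$ points of $A$. Adding the endpoints $0$ and $T$, where $|H|\le\delta$, gives $r+1$ alternating increments of modulus greater than $C_2T\kappa$. Hence $D$ alternates beyond $\pm\kappa$ at $r+1$ points. *Lemma 10* and Step 1 give $r+1\le s-1$.

We can therefore choose a new set of at most $s-3$ zeros for which $Q$ has one sign on $A$. Off $A$ we have $|Q|\le\eta$, so $\int|Q|\le2^s\delta+2T\eta$ by Eq. **6**. Thus Eq. **7** holds for a polynomial $\Pi$ of degree at most $s-3$.

*Step 3: Conclusion.* Let $e=\|\theta_1-\theta_2\|>0$ and $\omega=|D|+|D'|$. Both are bounded by constants. We have $e\le C\int\omega$, since

$$|\lambda_1-\lambda_2|\le\beta\Big(|D|+\int_0^T|D'|\Big),\qquad|\mu_1-\mu_2|\le|\lambda_1-\lambda_2|+|D'| .$$

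Apply Pólya's theorem to the new $\Pi$ with $\ell=ce\le1$, where $c$ is small enough that the exceptional set carries at most half of $\int\omega$. One of the remaining intervals $J$ has $\int_J\omega\ge ce/s$. Since $\int_J\omega$ is at most $C|J|$ and also at most $(T+2)\sup_J|D|$, both $|J|$ and $\sup_J|D|$ are at least $ce/s$. Eqs. **7** and **8** now give

$$C^s\delta\ge(ce)^{s-3}(ce/s)^3 .$$

Taking $s$th roots completes the proof. ■

To construct the estimator, note that the mean number of tips per tree is unbiased for $F(T)$ and is at least 1. For $j\ge2$, expand $u^j=u^2(1-(1-u))^{j-2}$. By Eq. **2**, each $\nu F(T)c_j$ with $1\le j\le s+1$ has an unbiased estimator that is linear in the $\xi_k/N$, with coefficients bounded by $2^s$.

The numbers of tips and mutations per tree have bounded second moments. Chebyshev's inequality and a union bound therefore give estimates of $F(T),c_1,\dots,c_{s+1}$ that are all within $C^s/\sqrt N$ of the truth with probability at least $2/3$. Choose a model with rates in $[\alpha,\beta]$ whose maximum discrepancy from these estimates is within $1/\sqrt N$ of the infimum. By *Proposition 11*, its error on that event is at most $CN^{-1/(2s)}$. This proves the upper bounds in *Theorems 4* and *5*. ■

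## Appendix C. Proof of the Lower Bound in Theorem 5

From here on, constants may depend on $K$, and $q=2K-2$. A zero of a $C^1$ map is *regular* if the derivative there is surjective.

**Lemma 12.** *Suppose $G$ has a regular zero $z_0$, and continuous maps $G_h$ converge to $G$ uniformly near $z_0$ as $h\to0$. Then for small $h$, the maps $G_h$ have zeros $z_h$ with $z_h\to z_0$.*

***Proof:*** Restrict to an affine subspace through $z_0$ on which $G$ is locally invertible. For any small closed ball about $0$, the map $v\mapsto v-G_h(G^{-1}(v))$ sends the ball into itself once $h$ is small. Apply Brouwer's theorem. ■

For $z=(a,b,x,y)$, write

$$E_k(z)=\sum_ia_ix_i^k+k\sum_jb_jy_j^{k-1}.$$

**Lemma 13.** *The map $(E_2,\dots,E_{s-1})$ has a regular zero with distinct $x_1,\dots,x_q\in(0,1)$, distinct $y_1,\dots,y_q\in(0,1)$, and $a\ne0$. For $\mathcal J_K$, this holds with $x_i=y_i$ fixed and only $a,b$ varying.*

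***Proof:*** For $\mathcal J_K$ there are $2q-1$ homogeneous linear equations in $2q$ unknowns, so there is a nonzero solution. The equations are independent, because a nonzero polynomial of degree at most $2q$ cannot have double zeros at $0,x_1,\dots,x_q$. If $a=0$, the Vandermonde determinant forces $b=0$, so the solution has $a\ne0$.

For $\mathcal I_K$, we show by induction on $p$ that $E_2=\dots=E_{p+2q}=0$ has a solution with $p$ distinct positive nodes $x_i$, $q$ distinct positive nodes $y_j$, $a_1\ne0$, and all $b_j\ne0$.

Every such solution is regular, by the zero count of Atkinson and Sharma (15). A dependence among the rows of the Jacobian would give a nonzero $g\in\operatorname{span}(x^2,\dots,x^{p+2q})$ with $g(x_i)=g'(y_j)=g''(y_j)=0$. Then $g'$ has a zero of order at least two at each $y_j$. It also has a zero of odd order in each of the $p$ gaps between the points $0,x_1,\dots,x_p$. This gives at least $p+2q$ zeros with multiplicity, which exceeds its degree.

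For $p=1$, let $y_j,w_j$ be the nodes and weights of the $q$-point Gaussian quadrature for $x\,\mathrm dx$ on $[0,1]$, which is exact through degree $2q-1$. Take $x_1=1$, $a_1=-1$, and $b_j=w_j/y_j$.

For the inductive step, put $r=p+2q+1$ and add a node $1/\zeta$ with coefficient $-\zeta^rE_r(z)$. The new equation of degree $r$ holds identically. The earlier ones become $E_k(z)=\zeta^{r-k}E_r(z)$. By *Lemma 12*, they have a solution near the previous one for small $\zeta>0$.

At $p=q$ we reach degree $3q=s-1$. Multiplying all nodes and all $b_j$ by a common small factor moves the nodes into $(0,1)$. ■

**Proposition 14.** *For small $h$, there are $\theta_1,\theta_2\in\Theta$ with rates in $[\alpha,\beta]$ such that:*

1) *Both equal a fixed constant model $\theta_0$ on $[0,T-h]$.*
2) *On $[T-h,T]$, $F_i'=F_0'(T)+O(h)$ and $u_2-u_1=O(h^2)$.*
3) *They have the same $F(T),c_1,\dots,c_{s-3}$.*
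4) *$\|\theta_1-\theta_2\|\ge ch$.*

***Proof:*** Take $\lambda_0,\mu_0\in(\alpha,\beta)$ and the zero $z_0$ of *Lemma 13*. Scale $(a,b)$ down so that $\sum|a_i|$ is less than the distance from $\mu_0$ to $\{\alpha,\beta\}$. For $z$ near $z_0$ and $x=(T-t)/h$, define

$$\log\frac{\lambda_1}{\lambda_0}=h\sum_{j<K}b_j\mathbf 1_{x\le y_j},\qquad\mu_1=\mu_0-\sum_{i<K}a_i\mathbf 1_{x\le x_i}.$$

Define $\theta_2$ in the same way, using the indices $K,\dots,q$ and opposite signs. Both models are in $\Theta$. On the window, uniformly in $z$,

$$D=hf(x)+O(h^2),\qquad f(x)=\sum_jb_j\mathbf 1_{x\le y_j}+\sum_ia_i(x_i-x)_+ .$$

Put $v_0=u_0(T)$ and $\chi=-u_0'(T)>0$. Integrating $H'=F_2'(e^D-1)$ gives

$$u_2-u_1=\chi h^2\int_x^1f+O(h^3),\qquad u_i=v_0+\chi hx+O(h^2).$$

Consequently, uniformly in $z$ and for $1\le j\le s-3$,

$$\frac{u_2(T)-u_1(T)}{\chi h^2}\to\int_0^1f=\frac{E_2(z)}2,$$

$$\frac1{\chi^jh^{j+2}}\int_0^T\big[(u_2-v_0)^j-(u_1-v_0)^j\big]\mathrm dt\to\int_0^1x^jf=\frac{E_{j+2}(z)}{(j+1)(j+2)}.$$

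The left sides are continuous in $z$. By *Lemma 12*, they vanish together at some $z_h\to z_0$, which gives property 3. Properties 1 and 2 hold by construction. Property 4 holds because $\int|\mu_1-\mu_2|=h\int_0^1|\sum_ia_i\mathbf 1_{x\le x_i}|\,\mathrm dx$, and the last integral is positive at $z_0$. ■

Couple the trees of these two models by taking their node ages to be $u_1^{-1}(V)$ and $u_2^{-1}(V)$, for the same uniform variables $V$. Since $u_1(T)=u_2(T)=:v_*$, the coupled trees have the same size and topology.

Let $L_k$ and $L_k'$ be their total lengths of edges with $k$ descendant tips. By properties 1 and 2, the derivatives of $u_1^{-1}$ and $u_2^{-1}$ have ratio $1+O(h)$. Hence

$$|L_k-L_k'|\le ChL_k. \tag{9}$$

Put $\ell_k=\mathbb EL_k$, $\Delta_k=\mathbb E(L_k-L_k')$, and $\gamma=1-v_*$. We claim that

$$c\gamma^k/k\le\ell_k\le C\gamma^k,\qquad\mathbb EL_k^2\le Ck\ell_k,\qquad|\Delta_k|\le Ch^sk^{s-2}\gamma^k. \tag{10}$$

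The first bounds follow from Eq. **2** on substituting $v=u_1(t)$. For the second, $L_k\le TZ$, where $Z$ is the geometric number of tips. Thus $\mathbb EL_k^2\le3Tk\ell_k+T^2\mathbb E[Z^2;Z>3k]$, and the last term is $O(k^2\gamma^{3k})$.

For the third, subtract from $v^2(1-v)^{k-1}$ its Taylor polynomial of degree $s-3$ at $v_*$. By property 3, that polynomial contributes nothing to $\Delta_k$. On the values taken in the window, the remainder has derivative $O(h^{s-3}k^{s-2}\gamma^k)$. Multiplying by $|u_1-u_2|=O(h^2)$ and by the window length $h$ proves the claim.

Let $A_k,B_k$ be the sums of $L_k,L_k'$ over $N$ independent coupled pairs. Given the trees, the $\xi_k$ are independent Poisson variables with means $\nu A_k$ or $\nu B_k$. The Hellinger bound for Poisson laws and Jensen's inequality bound the total variation distance between the two spectra by

$$\mathrm{TV}^2\le\nu\sum_k\mathbb EY_k,\qquad Y_k=(A_k-B_k)^2/A_k,$$

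where $Y_k=0$ if $A_k=0$.

By Eq. **9**, $Y_k\le Ch^2A_k$ and $\mathbb E(A_k-B_k)^2\le N^2\Delta_k^2+CNh^2\,\mathbb EL_k^2$. Chebyshev's inequality gives $\mathbb P(A_k<N\ell_k/2)\le4\,\mathbb EL_k^2/(N\ell_k^2)$. Splitting on this event and using Eq. **10** yields

$$\mathbb EY_k\le2N\Delta_k^2/\ell_k+Ch^2k .$$

Suppose $N\le h^{-2s}$. Use the last bound for $k\le k_0=C\log(1/h)$, with $C$ large enough that $N\gamma^{k_0}\le1$. For larger $k$, use $\mathbb EY_k\le Ch^2N\ell_k$. Summing gives

$$\mathrm{TV}^2\le CNh^{2s}+Ch^2\log^2(1/h).$$

Take $h$ to be a constant multiple of $\epsilon$, large enough that $\|\theta_1-\theta_2\|>2\epsilon$. If $\epsilon$ is small and $N\le c_K\epsilon^{-2s}$, then $\mathrm{TV}<1/3$, so no estimator is $\epsilon$-accurate. ■

## Appendix D. Proof of Theorem 7

We prove part 2 first. Let $\Psi$ be a regular summary with $n\le s$, and put

$$g(x)=e^{-\lambda_0x}\int_x^T(t-x)\varphi(t)\,\mathrm dt .$$

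The components of $g$ are analytic and linearly independent on $(0,T)$. The vectors $g(0)$ and $g'(0)$ span a plane $V_0$.

By Eqs. **1** and **3**, two elementary perturbations have the following effects, to first order in $\zeta$.

- Lowering $\mu$ by $\zeta ae^{-\lambda_0x}$ on $[x,T)$ changes $\log F'$ by $\zeta ae^{-\lambda_0x}(t-x)_+$, and so changes $\Psi$ by $\zeta a\,g(x)$.
- Lowering $\log\lambda$ by $\zeta be^{-\lambda_0y}$ on $[y,T)$ changes $\log F'$ by $-\zeta be^{-\lambda_0y}[\mathbf 1_{t\ge y}+\lambda_0(t-y)_+]$, and so changes $\Psi$ by $\zeta b\,g'(y)$.

Take perturbations $(a_i,x_i)$ and $(b_i,y_i)$ for $0\le i\le q$, with $x_0=y_0=0$ fixed. For $\mathcal J_K$, impose $x_i=y_i$. Apply those with $i<K$ to $\theta_0$ to get $\theta_1$. Apply the others with opposite signs to get $\theta_2$. Both models are in $\Theta$ for small $\zeta$, and, locally uniformly in $z=(a,b,x,y)$,

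$$\frac{\Psi(\theta_1)-\Psi(\theta_2)}\zeta\to\Gamma(z):=\sum_{i=0}^q\big[a_ig(x_i)+b_ig'(y_i)\big].$$

By *Lemma 12*, it suffices to find a regular zero of $\Gamma$ with distinct $x_i$, distinct $y_i$, and a nonzero coefficient at some interior node. The resulting models then have equal summaries, and their difference has a jump.

For $\mathcal J_K$, set $V=V_0$. For $\mathcal I_K$, fix distinct $x_3,\dots,x_q\in(0,T)$ so that $V=V_0+\operatorname{span}\{g(x_i):i\ge3\}$ has dimension $\min(n,q)$. This is possible because the values of $g$ span $\mathbb R^n$. The coefficients of the vectors spanning $V$ are free, so we need only a regular zero modulo $V$. The quotient has dimension $r\le2q-1$ for $\mathcal J_K$ and $r\le2q+1$ for $\mathcal I_K$.

The projection $\bar g$ of $g$ has $r$ independent analytic components. Its Wronskian is therefore nonzero at some $t_*\in(0,T)$ different from the nodes already fixed. Choose coordinates in which $\bar g_k(t_*+x)=x^k+O(x^r)$ for $0\le k<r$. Then, as $\eta\to0$,

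$$\eta^{-k}\bar g_k(t_*+\eta x)\to x^k\quad\text{in }C^2[0,1]. \tag{11}$$

If $r=0$, there are no equations to solve and any such $t_*$ will do.

For $\mathcal J_K$, take $x_j=y_j=t_*+\eta j/q$ for $1\le j\le q$. By Eq. **11** and Hermite interpolation, the $2q$ vectors $\bar g(x_j),\bar g'(x_j)$ span the quotient for small $\eta$. Since $r<2q$, they satisfy a nontrivial linear relation. This is the required regular zero.

For $\mathcal I_K$, take $x_1=t_*$, $x_2=t_*+\eta$, $y_j=t_*+\eta Y_j$, and $b_j=\eta B_j$ for $1\le j\le q$. By Eq. **11**, the rescaled equations converge in $C^1$ to

$$a_1P(0)+a_2P(1)+\sum_{j=1}^qB_jP'(Y_j)=0,\qquad P=1,x,\dots,x^{r-1}.$$

Since $\deg P'\le2q-1$, these are solved by $a_1=1$, $a_2=-1$, and the Gauss–Legendre nodes $Y_j$ and weights $B_j>0$ on $[0,1]$. The solution is regular, because a polynomial of degree at most $2q$ with $P(0)=0$ and $P'(Y_j)=P''(Y_j)=0$ for all $j$ must vanish. By *Lemma 12* and the $C^1$ convergence, a regular zero with $a_1\ne0$ persists for small $\eta$. This proves part 2.

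Sufficiency in part 1 is *Proposition 11*. For necessity, it remains to check that $(c_1,\dots,c_s)$ is a regular summary. At any constant model, Eq. **3** holds with

$$\varphi_j(t)=-jF_0'(t)\int_t^Tu_0^{j+1}.$$

These functions are analytic. Dividing by $F_0'$ and differentiating shows that they are linearly independent.

Finally, suppose $\int(a+bt)\varphi(t)\,\mathrm dt=0$, and put $W(t)=\int_0^t(a+bv)F_0'(v)\,\mathrm dv$. The first two coordinates give $\int u_0^2W=\int u_0^3W=0$. The function $W$ changes sign at most once, so $u_0^2(u_0-v_1)W$ has one sign for a suitable constant $v_1$. Its integral is zero, which forces $W=0$ and $a=b=0$. ■
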